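# Best possible rates for contaminated cross-validation with the normal kernel: rounding the data helps

Claude

*Autonomous unpublished manuscript*

**Abstract** Contaminated cross-validation adds noise to $L$ copies of a sample and minimises the mean of their cross-validation scores. For the normal kernel and smooth densities, we determine how closely it can approach the bandwidth that minimises mean integrated square error. With unrounded data, the best relative error over all noise independent of the data has order $n^{-4/13}+n^{-1/10}L^{-1/2}$. If the data are first rounded to a shrinking grid, and the noise is bounded and i.i.d. across observations, the best order attainable at all such densities is $n^{-2/5}+n^{-1/10}L^{-1/2}$. With rounding, a suitable unbounded noise and $L\ge n^5$, the method is root-$n$ efficient for data with finite variance.

**Keywords** Cross-validation · Ties · Bandwidth selection · Lower bound · Aliasing

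## 1 Introduction

Least squares cross-validation is the standard automatic way to choose the bandwidth of a kernel density estimator. It has two familiar weaknesses. Its relative error is of order $n^{-1/10}$ (Hall and Marron 1987a), and it breaks down when rounding has produced many ties (Silverman 1986; Chiu 1991a). Żychaluk and Patil (2008) address the second weakness by adding noise to the data; see also Jang and Loh (2010). One of their proposals is to do this $L$ times and minimise the mean score. Their theory, for fixed $L$ and noise of order at most the bandwidth, recovers the rate $n^{-1/10}$.

We ask how accurate this selector can be when the grid, the noise and $L$ are chosen as well as possible. For the minimiser of the integrated square error, no selector improves on $n^{-1/10}$ in the minimax sense (Hall and Marron 1987b). Our target is therefore the minimiser of the mean integrated square error. Here the limit is $n^{-1/2}$ (Hall and Marron 1991), and the best constant was found by Fan and Marron (1992).

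Several modifications of cross-validation improve on $n^{-1/10}$ for this target. They include bagging (Hall and Robinson 2009), repeated partitioning, with rate $n^{-2/11}$ (Bhattacharya and Hart 2016), and indirect cross-validation, with rate $n^{-1/4}$ (Savchuk et al. 2010). The closest to our subject is the smoothed cross-validation of Hall et al. (1992). It is essentially the case $L=\infty$ for unrounded data, and it has rate $n^{-4/13}$ with a second order pilot kernel. Faster rates have been obtained with signed kernels or frequency cut-offs (Hall et al. 1992; Chiu 1991b), or with pilot estimates (Sheather and Jones 1991; Jones et al. 1991). A noise distribution fixed in advance is not signed and contains no pilot estimate.

For the normal kernel and smooth densities, we prove that no noise added to unrounded data breaks the barrier $n^{-4/13}$. Nor can any dependence among the noise variables reduce the order of the number of copies needed. Ties, however, do break the barrier. After rounding, a bounded noise gives the rate $n^{-2/5}$, and this is best possible for bounded noise that is i.i.d. across observations. An unbounded noise attains the Fan–Marron bound when the data have finite variance. With enough copies, the method thus does better after digits have been thrown away than it can with the exact data.

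Some of the ideas have precedents. Sheather and Jones (1991) cancel a negative smoothing bias against a positive term, using a pilot estimate to match the two. Our positive term comes from aliasing and matches the bias for all smooth densities at once. Our bound on the number of copies uses the positivity argument behind the inequality of Welch (1974). It contrasts with the gains from antithetic noise in other cross-validation problems (Chattopadhyay et al. 2026).

## 2 Definitions

Let $X_1,\dots,X_n$ be i.i.d. with density $f$, and let $K$ be the standard normal density throughout. Write $R(v)=\int v^2$, let $\phi_Z$ be the characteristic function of a variable $Z$, and put $\|Z\|_p=(E|Z|^p)^{1/p}$.

As in Żychaluk and Patil (2008), bandwidths range over $I_n=[b_1n^{-1/5},b_2n^{-1/5}]$, where $0<b_1<b_2$. The *target* $h_f$ minimises over $I_n$ the mean integrated square error (MISE) of the estimator $(nh)^{-1}\sum_iK\{(x-X_i)/h\}$.

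### 2.1 Discretisation and contamination

**Definition 1** *A* design *consists of non-random grid widths $\delta=\delta_n\ge0$ tending to zero, non-random integers $L=L_n\ge1$, and noise arrays $(U_{il})_{i\le n,\,l\le L}$ independent of the data. The contaminated observations are*
$$Y_{il}=\tilde X_i+U_{il},\qquad \tilde X_i=\delta\left(\lfloor X_i/\delta\rfloor+\tfrac12\right),$$
*with $\tilde X_i=X_i$ if $\delta=0$.*

The joint law of the array is unrestricted, so it may be deterministic, stratified or antithetic. We call the noise *row-wise i.i.d.* if the vectors $(U_{i1},\dots,U_{iL})$, $i\le n$, are i.i.d. This still permits any dependence between copies. We call it *i.i.d.* if all its entries are.

### 2.2 The mean cross-validation score

With $K^*=K*K-2K$, the mean score is
$$\bar M(h)=\frac1{Ln^2h}\sum_{l=1}^L\sum_{i,j}K^*\Big(\frac{Y_{il}-Y_{jl}}h\Big)+\frac{2K(0)}{nh}.$$
Let $\hat H$ be any measurable minimiser of $\bar M$ over $I_n$. Its relative error is
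$$e_n=\hat H/h_f-1 .$$

## 3 Main results

We treat unrounded data first and rounded data second. All proofs are in the Appendix. The assumptions are:

(A1) $|\phi_X(t)|\le C(1+|t|)^{-6}$ for some $C$ and all $t$;

(A2) $b_1<\{2\sqrt\pi R(f'')\}^{-1/5}<b_2$;

(A3) $EX_1^2<\infty$.

Assumption A1 holds if $f$ has six integrable derivatives. Assumption A2 places the target inside $I_n$.

### 3.1 Continuous samples

**Theorem 1** *Assume A1 and A2, let $\delta=0$, and put $r_n=n^{-4/13}+n^{-1/10}L^{-1/2}$.*

*(a) There are $c>0$ and $n_0$, depending only on $f,b_1,b_2$, such that for all $n\ge n_0$, all $L$ and all noise arrays,*
$$P(|e_n|>cr_n)\ge c .$$

*(b) Let the noise be i.i.d., distributed as $n^{-2/13}$ times a sum of four independent uniform variables on $[-\frac12,\frac12]$. Then $\|e_n\|_2=O(r_n)$, uniformly in $L$.*

*Remark 1* Part (b) adds only the dependence on $L$ to the known rate of smoothed cross-validation. Part (a) holds at each single density, so even noise chosen with knowledge of $f$ cannot do better.

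### 3.2 Discretised samples

**Theorem 2** *Put $s_n=n^{-2/5}+n^{-1/10}L^{-1/2}$.*

*(a) Fix $A>0$. Let $f_1$ satisfy A1 and have compact support in $[A+1,\infty)$, put $f_2(x)=\{f_1(x)+f_1(-x)\}/2$, and suppose that both satisfy A2. There is $c>0$ such that every design with row-wise i.i.d. noise and $|U_{il}|\le A$ satisfies, for all large $n$,*
$$\max_{f\in\{f_1,f_2\}}P_f(|e_n|>cs_n)\ge c .$$

*(b) Let $\delta\asymp n^{-\beta}$ with $1/10\le\beta\le2/15$, and use the i.i.d. noise of Sect. 4.1, which has an even density on $[-2\delta,2\delta]$. Then $\|e_n\|_2=O(s_n)$, uniformly in $L$, for every $f$ satisfying A1 and A2.*

Comparing the two terms of each rate gives the following.

**Corollary 1** *The number of copies needed to attain the best rate has exact order $n^{27/65}$ in the setting of Theorem 1, and $n^{3/5}$ in the setting of Theorem 2. For fixed $L$, the rate $n^{-1/10}$ cannot be improved in either setting.*

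The bound on the noise in Theorem 2(a) cannot be dropped.

**Theorem 3** *Let $\delta\asymp n^{-1/10}$ and $L\ge n^5$, and use the i.i.d. noise of Sect. 4.2. For every $f$ satisfying A1–A3,*
$$n^{1/2}e_n\to N\left(0,\ \frac4{25}\left\{\frac{\int(f^{(4)})^2f}{R(f'')^2}-1\right\}\right)\quad\text{in distribution.}$$

This variance is the efficiency bound of Fan and Marron (1992) for selectors that see the exact data.

*Remark 2* The lower bounds concern the selector $\hat H$. We do not treat the mean of the $L$ separate bandwidths, and we do not know whether Theorem 2(a) extends to noise that is dependent across observations. The constructions establish what is asymptotically possible. We make no claim for them at practical sample sizes.

## 4 Examples

### 4.1 A bounded noise

Cross-validation responds mainly to the integrated squared second derivative of the contaminated density. Noise added to exact data can only lower this quantity. Noise added to rounded data can also leave a ripple with the period of the grid, which raises it. We choose the ripple so that the two effects cancel.

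Let $B_k$ be the density of a sum of $k$ independent uniform variables on $[0,1]$, and write $\nabla v(x)=v(x)-v(x-1)$. Put
$$w_0(y)=(1-y^2)_+^3,\qquad w(x)=c_w\{w_0(16x-7)-w_0(16x-9)\},\qquad c_w^2=\frac{175}{3\cdot2^{25}}.$$
Since $R(w_0'')=1024/35$, we have $R(w'')=5/12$. Define
$$u=B_4+\nabla^3w .$$
The function $w$ is supported in $[3/8,5/8]$, is odd about $1/2$, and satisfies $|w|<0.002$. Also $B_4>0.008$ on $[3/8,29/8]$. Hence $u$ is a probability density, symmetric about 2. The noise is $\delta(V-2)$, where $V$ has density $u$.

We use the standard formula for translates of one function (see de Boor et al. 1994). By Parseval's identity, for $m=2,3$,
$$S_m(s):=\sum_k(s+2\pi k)^{2m}|\phi_V(s+2\pi k)|^2=\int_0^1\Big|\sum_ju^{(m)}(x+j)e^{\mathrm ijs}\Big|^2dx .$$
Since $B_4''=\nabla^2B_2$, the inner sum for $m=2$ is
$$(1-e^{\mathrm is})^2\{x+(1-x)e^{\mathrm is}+(1-e^{\mathrm is})w''(x)\},$$
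and its derivative in $x$ is the inner sum for $m=3$. The function $w''$ is orthogonal to linear functions. With $z=4\sin^2(s/2)$, it follows that
$$S_2(s)=z^2\Big(1-\frac z6+\frac{5z}{12}\Big)=z^2\Big(1+\frac z4\Big),\qquad S_3(s)=z^3\{1+R(w''')\}.$$
Write $\operatorname{sinc}x=(\sin x)/x$. As $z=s^2-s^4/12+O(s^6)$, we obtain for $|s|\le\pi$
$$S_2(s)\operatorname{sinc}^2(s/2)=s^4+O(s^8),\qquad S_2(s)\le2s^4,\qquad S_3(s)\le Cs^6. \tag{1}$$
The absence of an $s^6$ term in the first relation is the required cancellation.

### 4.2 An unbounded noise

This noise has three components. The first is a small signed function that undoes the rounding at low frequencies. The second makes the sum nonnegative. The third creates just enough ties to scale the variance part of the score down to the size of the first component's contribution.

Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Then $\chi(s)/\operatorname{sinc}(s/2)$ is the Fourier transform of a real function $q$ with $|q(x)|\le C_q/(1+x^2)$. Put
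$$\rho=n^{1/4},\qquad \alpha=\frac{\delta}{4\pi C_q\rho},\qquad N=\frac{(2\sqrt2-1)(n-1)}{12\pi(1-\alpha^2)},$$
$$\phi_1(t)=\frac{\chi(\delta t)}{\operatorname{sinc}(\delta t/2)},\qquad \phi_2(t)=e^{-\rho|t|},\qquad \phi_3(t)=\sum_k(1-N|\delta t-2\pi k|)_+ ,$$
and
$$\phi_U=\alpha\phi_1+(\tfrac12-\alpha)\phi_2+\tfrac12\phi_3. \tag{2}$$

For large $n$, (2) is a characteristic function. Indeed, $\alpha\delta^{-1}|q(x/\delta)|$ is at most a quarter of the Cauchy density with scale $\rho$. The periodic function $\phi_3$ has nonnegative Fourier coefficients and $\phi_3(0)=1$, so it corresponds to a law on $\delta\mathbb Z$. Finally, $\phi_U(0)=1$.

## Appendix

### Notation

Throughout, $n$ is large and $h\in I_n$, so that $nh^5\asymp1$. Positive constants $c,C$ may change from line to line. They never depend on $L$, and in the lower bounds they do not depend on the noise, except through $A$ in Theorem 2(a).

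Define
$$\Gamma(t)=\int_1^2e^{-vt^2/2}dv,\qquad g(x)=\int t^4\Gamma(t)e^{\mathrm itx}dt .$$
Then $0\le1-\Gamma(t)\le t^2$. Also $g=2\pi\gamma^{(4)}$, where $\gamma$ is the normal scale mixture with characteristic function $\Gamma$. Thus $g$ is even, $g(0)=2\sqrt{2\pi}-\sqrt\pi$, and $|g(x)|+|g'(x)|\le Ce^{-x^2/5}$. Fix $x_0>0$ with $g\ge g(0)/2$ on $[-x_0,x_0]$.

The Fourier transform of $K^*$ is $e^{-t^2}-2e^{-t^2/2}$, and $t$ times its derivative is $t^4\Gamma(t)$. With $\Pi(t)=L^{-1}\sum_l|n^{-1}\sum_je^{\mathrm itY_{jl}}|^2$, this gives
$$T(h):=2\pi nh^2\bar M'(h)=nh^5\int t^4\Gamma(ht)\Pi(t)\,dt-2\sqrt{2\pi}=\frac1{nL}\sum_l\sum_{i\ne j}g\Big(\frac{Y_{il}-Y_{jl}}h\Big)-\sqrt\pi. \tag{3}$$

Put
$$F_X(h)=\int t^4\Gamma(ht)|\phi_X(t)|^2dt,\qquad \tau(h)=nh^5F_X(h)-\sqrt\pi,\qquad \theta=2\pi R(f'').$$
The Fourier formula for MISE gives
$$2\pi nh^2\,\mathrm{MISE}'(h)=\tau(h)+2h^3\int t^2e^{-h^2t^2}|\phi_X(t)|^2dt .$$
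Since $F_X(h)=\theta+O(h^2)$, assumptions A1 and A2 imply
$$nh_f^5\theta\to\sqrt\pi,\qquad \tau(h_f)=O(n^{-3/5}),\qquad h\tau'(h)=5nh^5\theta+O(n^{-2/5}). \tag{4}$$
By A1, $f$ and $f^{(4)}$ are bounded and uniformly continuous. Integration by parts gives
$$\sup_x|Eg\{(x-X_1)/h\}|\le Ch^5. \tag{5}$$

Let $\Omega=[-\pi/\delta,\pi/\delta]$ and $t_k=t+2\pi k/\delta$. When $\delta=0$, take $\Omega=\mathbb R$ and keep only $k=0$ in sums over $k$. Poisson summation gives $\phi_{\tilde X}(t)=\sum_k(-1)^k\phi_X(t_k)\operatorname{sinc}(\delta t_k/2)$. Hence, for $t\in\Omega$,
$$|\phi_{\tilde X}(t)|\le\frac C{(1+|t|)^6},\qquad \Big||\phi_{\tilde X}(t)|^2-|\phi_X(t)|^2\operatorname{sinc}^2(\delta t/2)\Big|\le\frac{C\delta^6}{(1+|t|)^6}. \tag{6}$$

Primes on random variables denote independent copies. Let $\Delta=U_{I\Lambda}-U'_{J\Lambda}$, where $I,J,\Lambda$ are independent uniform indices. For noise with independent rows, we use
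$$\psi(t)=\phi_\Delta(t)=\frac1L\sum_l\Big|\frac1n\sum_i\phi_{U_{il}}(t)\Big|^2\in[0,1],\qquad \bar g(x)=Eg\Big(\frac{x+\Delta}h\Big),$$
$$F_Y(h)=\int t^4\Gamma(ht)|\phi_{\tilde X}(t)|^2\psi(t)\,dt=h^{-5}E\bar g(\tilde X-\tilde X').$$
Choose $t_*>0$ with $|\phi_X|\ge1/2$ on $[0,t_*]$. Since $\int_0^{t_*}t^4(1-\cos tx)\,dt\ge c\min(x^2,1)$,
$$\int t^4\Gamma(ht)|\phi_X|^2(1-\psi)\,dt\ge cE\min(\Delta^2,1). \tag{7}$$

For i.i.d. $Z,Z'$ and $0<a\le r$,
$$P(|Z-Z'|\le a)\ge\frac a{5r}P(|Z-Z'|\le r). \tag{8}$$
To see this, let $p_j=P(ja\le Z<(j+1)a)$. The left side is at least $\sum p_j^2$, whereas $P(|Z-Z'|\le r)\le(2r/a+3)\sum p_j^2$.

The lower bounds are proved through the quantity
$$\mathcal E_f(h)=\|T(h)\|_2+|h/h_f-1|+n^{-1/2}.$$
By (4), $|ET(h)|+|\tau(h)|\le C\mathcal E_f(h)$.

### Lemmas

**Lemma 1** *(a) For every $\kappa>0$, $|e_n|\le C\sup_{I_n}|\kappa T-\tau|+Cn^{-3/5}$.*

*(b) If $\eta=o(1)$ and $|e_n|\le\eta$, then $|T((1+\eta)h_f)|\le C\eta$.*

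*Proof* (a) If $\hat H>h_f$, then $T(\hat H)\le0$. By (4),
$$ce_n\le\tau(\hat H)-\tau(h_f)\le\sup|\kappa T-\tau|+Cn^{-3/5}.$$
The case $\hat H<h_f$ is symmetric.

(b) Here $\hat H$ is an interior minimum, so $T(\hat H)=0$ and $T'(\hat H)\ge0$. Let $E^*$ denote expectation under the density proportional to $t^4e^{-v\hat H^2t^2/2}\Pi(t)$ on $[1,2]\times\mathbb R$, and put $Q=v\hat H^2t^2$. By (3),
$$1+\frac{T(\lambda\hat H)}{2\sqrt{2\pi}}=\lambda^5E^*e^{-(\lambda^2-1)Q/2}.$$
The condition $T'(\hat H)\ge0$ says that $E^*Q\le5$. For $\lambda\ge1$, Jensen's inequality then places the right side between $\lambda^5e^{-5(\lambda^2-1)/2}$ and $\lambda^5$. Take $\lambda=(1+\eta)h_f/\hat H\in[1,1+3\eta]$. □

**Lemma 2** *Suppose that the rows of the noise array are independent. There are $C_0,c_0>0$ such that, if $n^{-1/2}\le\eta=o(1)$ and $\mathcal E_f((1+\eta)h_f)\ge C_0\eta$, then $P(|e_n|>\eta)\ge c_0$.*

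*Proof* Regard $L^2(\mathbb R;\mathbb C)$ as a real Hilbert space, and set
$$\xi_{il}(t)=\Big\{\frac{h^5t^4\Gamma(ht)}{nL}\Big\}^{1/2}e^{\mathrm itY_{il}},\qquad \xi_i=(\xi_{i1},\dots,\xi_{iL}).$$
The $\xi_i$ are independent, $|\xi_i|^2=g(0)/n$, and $T+\sqrt\pi=\sum_{i\ne j}\langle\xi_i,\xi_j\rangle$. Write $\mu_i=E\xi_i$, $\mu=\sum\mu_i$ and $\zeta_i=\xi_i-\mu_i$. We have the orthogonal decomposition $T=ET+T_1+T_2$, where
$$T_1=2\sum_i\langle\zeta_i,\mu-\mu_i\rangle,\qquad T_2=\sum_{i\ne j}k_{ij},\qquad k_{ij}=\langle\zeta_i,\zeta_j\rangle .$$

Since $|\mu|^2\le E|\sum\xi_i|^2=ET+2\sqrt{2\pi}$, the summands of $T_1$ are bounded by $b=C(n^{-1/2}+|ET|)$. Thus $ET_1^4\le3\|T_1\|_2^4+b^2\|T_1\|_2^2$.

In the expansion of $ET_2^4$, a term vanishes if some index occurs only once. The others have the forms $k_{ij}^2k_{pq}^2$, $k_{ij}^2k_{jp}k_{pi}$ and $k_{ij}k_{jp}k_{pq}k_{qi}$. By the Cauchy–Schwarz inequality, the sum of their absolute values is at most $CS^2$, where $S=\sum_{i\ne j}k_{ij}^2$. Terms of $S$ with disjoint indices are independent, and $|k_{ij}|\le C/n$. Hence $ES^2\le(ES)^2+Cn^{-1}ES$, while $2ES=\|T_2\|_2^2$.

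Together these bounds give
$$\|T\|_4\le C(\|T\|_2+n^{-1/2}).$$
At $h=(1+\eta)h_f$, the hypothesis gives $\|T\|_2\ge(C_0-2)\eta$. If $C_0\ge3$, the Paley–Zygmund inequality yields $P\{|T|\ge(C_0-2)\eta/2\}\ge c_0$. For $C_0$ large enough, Lemma 1(b) shows that $|e_n|>\eta$ on this event. □

**Lemma 3** *If the rows of the noise array are independent, then*

*(a) $\mathcal E_f(h)^2\ge c\,h(Lr)^{-1}P(|\tilde X-\tilde X'+\Delta|\le r)$ for every $r\ge1$;*

*(b) $C\mathcal E_f(h)^2\ge E\bar g(\tilde X-\tilde X')^2-2\sup_x\{E\bar g(x-\tilde X)\}^2$.*

*Proof* Put $\mathcal V=\sum_{i,j}E\langle\zeta_i,\zeta_j'\rangle^2$. The terms with $i=j$ total $O(1/n)$, so
$$\mathcal V\le\tfrac12\|T_2\|_2^2+C/n\le C\mathcal E_f(h)^2.$$
For a function $k$ of two independent arguments $Z,Z'$, let $k^\circ=k-E(k|Z)-E(k|Z')+Ek$. Then
$$E(k^\circ)^2\ge Ek^2-E\{E(k|Z)^2\}-E\{E(k|Z')^2\}. \tag{9}$$
With $g_{ijl}=g\{(Y_{il}-Y'_{jl})/h\}$, we have $\langle\zeta_{il},\zeta'_{jl}\rangle=g_{ijl}^\circ/(nL)$.

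(a) Expanding the square and discarding nonnegative terms,
$$\mathcal V=\sum_{l,m}\Big|\sum_iE(\zeta_{il}\otimes\zeta_{im})\Big|^2\ge\sum_l\Big|\sum_iE(\zeta_{il}\otimes\zeta_{il})\Big|^2=\frac1{n^2L^2}\sum_{i,j,l}E(g_{ijl}^\circ)^2 .$$
Each $Y_{il}$ falls in any interval of length $a$ with probability at most $C(a+\delta)$. Split according to whether $|Y_{il}-Y'_{jl}|\le h\log n$, and apply the Cauchy–Schwarz inequality. Each subtracted term in (9) is then at most
$$C(h\log n+\delta)Eg_{ijl}^2+o(n^{-2}).$$
Consequently,
$$E(g_{ijl}^\circ)^2\ge\tfrac12Eg_{ijl}^2-n^{-2}\ge cP(|Y_{il}-Y'_{jl}|\le x_0h)-n^{-2}.$$
For each $l$, apply (8) to the i.i.d. pair $Y_{Il},Y'_{Jl}$. Averaging over $l$ proves (a).

(b) Condition the $(i,j)$ term of $\mathcal V$ on $(X_i,X_j')$. Jensen's inequality, applied first to this conditional expectation and then to the average over $(i,j)$, gives $\mathcal V\ge E\{\bar g(\tilde X-\tilde X')^\circ\}^2$. Now use (9) and the evenness of $\bar g$. □

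**Lemma 4** *Let the noise be i.i.d., and put $\phi_Y=\phi_{\tilde X}\phi_U$ and $a(t)=\sum_kt_k^4|\phi_U(t_k)|^2$. If $\int t^6|\phi_Y|^2\le C$ and $a(t)\le Ct^4$ on $\Omega$, then*
$$\|e_n\|_2\le C\left\{\Big|\int t^4|\phi_Y|^2-\theta\Big|+\frac1n\Big(\int_\Omega a^2\Big)^{1/2}+n^{-2/5}+n^{-1/10}L^{-1/2}\right\}.$$

*Proof* For i.i.d. $Z_i$ and a real even function $b$, let
$$W_Z(b)=n^{-2}\sum_{i\ne j}\int b(t)e^{\mathrm it(Z_i-Z_j)}dt .$$
Suppose that $Z_i$ has a density bounded by $C$, or that $Z_i=\tilde X_i$ and $b$ vanishes off $\Omega$. By Parseval's identity, the linear and degenerate parts of this U-statistic have variances at most
$$Cn^{-1}\int b^2|\phi_Z|^2\qquad\text{and}\qquad Cn^{-2}\int b^2, \tag{10}$$
respectively. We also use the elementary inequality
$$E\sup_{I_n}D^2\le C\sup_{h\in I_n}E\big[D(h)^2+\{h\,\partial_hD(h)\}^2\big], \tag{11}$$
valid for continuously differentiable random functions $D$. Applying $h\partial_h$ replaces $\Gamma(s)$ by $s\Gamma'(s)$. Both are bounded by $Ce^{-s^2/4}$, so the variance bounds below hold for the derivatives too.

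First, $ET(h)=(n-1)h^5F_Y(h)-\sqrt\pi$, and therefore
$$\sup_{I_n}|ET-\tau|\le C\Big|\int t^4|\phi_Y|^2-\theta\Big|+Cn^{-2/5}.$$

Second, write $\mathbf X$ for the sample. Then $E(T|\mathbf X)=nh^5W_{\tilde X}(a_h)-\sqrt\pi$, where
$$a_h(t)=1_\Omega(t)\sum_kt_k^4\Gamma(ht_k)|\phi_U(t_k)|^2\le a(t).$$
For $\delta>0$, this uses $\tilde X_i-\tilde X_j\in\delta\mathbb Z$. By (6) and (10), the variance is at most $Cn^{-1}+Cn^{-2}\int_\Omega a^2$.

Third, the copies are conditionally independent. So $E\{T-E(T|\mathbf X)\}^2$ is at most $L^{-1}$ times the variance of $T$ for one copy. The hypothesis on $\phi_Y$ bounds the density of $Y_{il}$. By (10) with $b(t)=t^4\Gamma(ht)$, that variance is at most $C(n^{-1}h^{-2}+n^{-2}h^{-9})\le Cn^{-1/5}$.

Combine these three bounds with (11) and Lemma 1(a). □

### Proof of Theorem 1

(a) By conditioning, we may take the array to be deterministic, so that its rows are independent. We show that $\mathcal E=\mathcal E_f(h)\ge cr_n$ for every $h\in I_n$. Lemma 2 with $\eta=cr_n/C_0$ then gives the result. We may assume that $\mathcal E\le2n^{-1/10}$.

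By (3) and (5), $ET(h)=nh^5F_Y(h)-\sqrt\pi+O(1/n)$. Subtracting this from $\tau(h)$ and using (7) gives
$$E\min(\Delta^2,1)\le C\mathcal E. \tag{12}$$
Thus $P(|X-X'+\Delta|\le r)\ge1/2$ for a fixed $r$, and Lemma 3(a) gives $\mathcal E\ge cn^{-1/10}L^{-1/2}$.

Next fix a smooth function $\omega$, supported in $[-1,1]$, with $\omega(x)=x^4$ for $|x|\le1/2$. Let $\sigma^2=C_1(\mathcal E+h^2)$, and let $G$ have density $\gamma$ and be independent of $\Delta$. Four integrations by parts give
$$\int\bar g(x)\,\omega(x/\sigma)\,dx=2\pi h^5\sigma^{-4}E\,\omega^{(4)}\Big(\frac{hG-\Delta}\sigma\Big).$$
By (12), $P(|hG-\Delta|>\sigma/2)\le C/C_1$. Hence the expectation is at least 12 for a large fixed $C_1$. The Cauchy–Schwarz inequality yields $\int_{-\sigma}^\sigma\bar g^2\ge ch^{10}\sigma^{-9}$.

The density of $X-X'$ is continuous and positive at zero, and $\sigma\to0$. Lemma 3(b) and (5) therefore give $\mathcal E^2\ge cn^{-2}\sigma^{-9}$. It follows that $(\mathcal E+h^2)^{13/2}\ge cn^{-2}$. Since $h^2=o(n^{-4/13})$, we conclude that $\mathcal E\ge cn^{-4/13}$.

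(b) With $\sigma=n^{-2/13}$, we have $\phi_U(t)=\operatorname{sinc}^4(\sigma t/2)$. Thus $|\int t^4|\phi_Y|^2-\theta|\le C\sigma^2$ and $\int a^2\le C\sigma^{-9}$. Apply Lemma 4. □

### Proof of Theorem 2

(a) Let $h_1,h_2\in I_n$ and $\varepsilon=\max_j\mathcal E_{f_j}(h_j)$. By Lemma 2, applied with $h_j=(1+\eta)h_{f_j}$, it suffices to show that $\varepsilon\ge cs_n$. The data and the noise are bounded, so Lemma 3(a) gives $\varepsilon\ge cn^{-1/10}L^{-1/2}$. We now suppose that $\varepsilon\le c_*n^{-2/5}$ and derive a contradiction for a small constant $c_*$.

*Step 1: the bias must be small at two bandwidths.* For row-wise i.i.d. noise, $ET(h)=(n-1)h^5F_Y(h)-\sqrt\pi$.

Under $f_2$, two observations have the same sign with probability $1/2$. The grid is symmetric and $\bar g$ is even. So, given equal signs, the mean of $\bar g(\tilde X-\tilde X')$ is the same as under $f_1$. Given opposite signs, $|\tilde X-\tilde X'+\Delta|\ge1$, and the mean is $O(e^{-c/h^2})$. Passing from $f_1$ to $f_2$ thus halves $F_Y$, and likewise $F_X$, up to exponentially small terms.

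From now on, $F_X,F_Y,\phi_X,\phi_{\tilde X}$ refer to $f_1$. We have shown that
$$|F_Y(h_j)-F_X(h_j)|\le C\varepsilon,\qquad j=1,2. \tag{13}$$
Moreover, $h_2/h_1\to2^{1/5}$, because $R(f_2'')=R(f_1'')/2$.

*Step 2: the gain from aliasing changes faster than the loss from smoothing.* Write $F_Y-F_X=F_+-F_-$, where
$$F_+(h)=\int_{\Omega^c}t^4\Gamma(ht)|\phi_{\tilde X}|^2\psi\,dt,\qquad F_-(h)=\int t^4\Gamma(ht)\big\{|\phi_X|^2-1_\Omega|\phi_{\tilde X}|^2\psi\big\}dt .$$
We have $\psi\ge0$ and $\Gamma(h_2t)\le e^{-(h_2^2-h_1^2)t^2/2}\Gamma(h_1t)$. Hence
$$F_+(h_2)\le(1-\lambda)F_+(h_1),\qquad \lambda=c\min(1,h_1^2/\delta^2)\in(0,1). \tag{14}$$
When $\delta=0$, the minimum is read as 1 and $F_+=0$.

Put $m=\delta^2+E\Delta^2$ and $d(t)=1-1_\Omega(t)\operatorname{sinc}^2(\delta t/2)\psi(t)$. Then
$$\max\{1-\operatorname{sinc}^2(\delta t/2),\ 1-\psi(t)\}\le d(t)\le Cmt^2 .$$
By (6), the expression in braces in $F_-$ equals $|\phi_X|^2d$, with an error at most $C\delta^6(1+|t|)^{-6}1_\Omega$. The lower bound on $d$, together with (7) and $|\Delta|\le2A$, gives the first inequality below. The upper bound, together with $|\Gamma(h_1t)-\Gamma(h_2t)|\le Ch_1^2t^2$ and A1, gives the second:
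$$F_-(h_1)\ge cm,\qquad |F_-(h_1)-F_-(h_2)|\le Ch_1^2m. \tag{15}$$

By (13) and (14), $F_-(h_2)\le(1-\lambda)F_-(h_1)+C\varepsilon$. Then (15) gives $(c\lambda-Ch_1^2)m\le C\varepsilon$. Since $\delta\to0$, we have $\lambda/h_1^2\to\infty$, and so
$$(\delta^2+E\Delta^2)\min(1,h_1^2/\delta^2)\le C\varepsilon. \tag{16}$$

*Step 3: the contradiction.* If $\delta\ge h_1$, then (16) gives $h_1^2\le C\varepsilon$, which is false for small $c_*$.

If $\delta<h_1$, then (16) gives $E\Delta^2\le Cc_*h_1^2$. At $h=h_1$ we therefore have $|\bar g(x)-g(x/h_1)|\le C\sqrt{c_*}$. For small $c_*$, it follows that $\bar g\ge g(0)/4$ on $[-x_0h_1,x_0h_1]$. By (8), $E\bar g(\tilde X-\tilde X')^2\ge ch_1$.

On the other hand, summing over intervals of length $h_1$ gives $\sup_x|E\bar g(x-\tilde X)|\le C(h_1+\delta)\le Ch_1$. Lemma 3(b) now yields $\varepsilon^2\ge ch_1$, again a contradiction.

(b) Here $a(t)=\delta^{-4}S_2(\delta t)\le2t^4$, so $\int_\Omega a^2\le C\delta^{-9}$. The function $|\phi_{\tilde X}|$ has period $2\pi/\delta$. By (1) and (6),
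$$\int t^6|\phi_Y|^2=\delta^{-6}\int_\Omega S_3(\delta t)|\phi_{\tilde X}|^2dt\le C,$$
$$\int t^4|\phi_Y|^2=\delta^{-4}\int_\Omega S_2(\delta t)|\phi_{\tilde X}|^2dt=\theta+O(\delta^4).$$
Lemma 4 gives $\|e_n\|_2\le C(\delta^4+n^{-1}\delta^{-9/2}+s_n)$. The first two terms are $O(n^{-2/5})$ for the stated range of $\beta$. □

### Proof of Theorem 3

We have $\alpha^2\asymp n^{-7/10}$ and $N\asymp n$. All remainders below are uniform in $h\in I_n$.

For one copy, $T$ and $hT'$ are bounded by $Cn$. By conditional independence and (11),
$$T-E(T|\mathbf X)=O_P(nL^{-1/2})=O_P(n^{-3/2}).$$
Furthermore,
$$E(T|\mathbf X)+\sqrt\pi=\frac{h^5}n\sum_{i\ne j}\int t^4\Gamma(ht)\phi_U(t)^2e^{\mathrm it(\tilde X_i-\tilde X_j)}dt. \tag{17}$$
By (2), $\phi_U^2$ differs from $\alpha^2\phi_1^2+\phi_3^2/4$ by at most $C(\phi_2+\phi_1\phi_3)$. This difference contributes at most $C\{\rho^{-5}+(N\delta)^{-5}\}=O(n^{-5/4})$ to (17).

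The function $\phi_3^2$ is the characteristic function of a variable $D$ on $\delta\mathbb Z$. For $x\in\delta\mathbb Z$,
$$P(D=x)=\frac1{2\pi N}\int_{-1}^1(1-|s|)^2\cos\frac{sx}{N\delta}\,ds=\frac1{3\pi N}\Big\{1+O\Big(\frac{x^2}{N^2\delta^2}\Big)\Big\},$$
$$Eg\{(x+D)/h\}=g(0)P(D=-x)+O(e^{-c\delta^2/h^2}).$$
By A3 and the choice of $N$, the term $\phi_3^2/4$ therefore contributes
$$\frac{(n-1)g(0)}{12\pi N}+O_P(n^{-9/5})=(1-\alpha^2)\sqrt\pi+O_P(n^{-9/5})$$
to (17). Every remainder so far is $o_P(\alpha^2n^{-1/2})$. Hence
$$\alpha^{-2}T(h)=nh^5W_{\tilde X}(b_h)-\sqrt\pi+o_P(n^{-1/2}),\qquad b_h(t)=t^4\Gamma(ht)\phi_1(t)^2. \tag{18}$$

The function $b_h$ vanishes off $\Omega$. By (6) and A1,
$$EW_{\tilde X}(b_h)=F_X(h)+O(\delta^6+n^{-1})=F_X(h)+o(n^{-1/2}).$$
By (10) and (11), the degenerate part of $W_{\tilde X}(b_h)$ is $O_P(n^{-1}\delta^{-9/2})=o_P(n^{-1/2})$. Its linear part is
$$\frac{2(n-1)}{n^2}\sum_i\{\ell_h(\tilde X_i)-E\ell_h(\tilde X_i)\},\qquad \ell_h(x)=\int b_h(t)\overline{\phi_{\tilde X}(t)}e^{\mathrm itx}dt .$$
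By (6) and dominated convergence, $\ell_h\to2\pi f^{(4)}$ and $h\partial_h\ell_h\to0$, uniformly in $x$ and $h$. Uniform continuity of $f^{(4)}$ and (11) show that the linear part equals $4\pi\bar Z+o_P(n^{-1/2})$, where
$$\bar Z=\frac1n\sum_i\{f^{(4)}(X_i)-R(f'')\}.$$

Thus (18) becomes
$$\alpha^{-2}T(h)=\tau(h)+4\pi nh^5\bar Z+o_P(n^{-1/2}).$$
Lemma 1(a) gives $e_n=O_P(n^{-1/2})$, so $T(\hat H)=0$ with probability tending to one. By (4),
$$e_n=-\frac{2\bar Z}{5R(f'')}+o_P(n^{-1/2}),$$
and the central limit theorem completes the proof. □
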